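# How Low Is the Rank of Federated Model Updates? A Sharp Law under Heterogeneity and Negative Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

Subspace methods for federated learning rely on the observation that the model updates of a training run lie close to a few directions. We determine how much of this structure the algorithm itself forces. Let the client losses have curvature in $[-\rho,\beta]$, let $\tau\ge 1/\beta$ be the local training time per round, and run $T$ rounds. For $r\le T/1500$, the worst-case fraction of update energy outside the top $r$ principal components is

$$
\Theta\!\left(\min\left\{1,\ \frac{\beta\tau\,\big(\log(T/r)+\rho\tau T\big)}{r}\right\}\right),
$$

with absolute constants. The analysis has three parts. First, we prove that an update can change direction only by losing norm or by drawing on negative curvature. Second, we attain the upper bound by storing updates on a schedule fixed before training, for arbitrary dimensions, client data and private architectures. Third, we construct matching two-client instances. The factor $\beta\tau$ is caused by heterogeneity and disappears for identical clients.

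## 1 Introduction

Federated learning alternates local training with aggregation [9]. In heterogeneous federated learning (HFL), clients differ in both data and architecture, and only part of each model is shared [10].

Zhang et al. [1] improve generalization in HFL with SPAS, which draws weight perturbations from a tracked low-dimensional subspace. Their design rests on measurements of the model updates across rounds. The singular values of the update matrix are concentrated, the update norm changes, and the principal subspace moves. SPAS handles the last two effects with separate mechanisms, and its analysis does not explain any of the three. This suggests a question: *is the motion of the subspace controlled by the change in the norm, and what rank does this force?*

The usual explanations of low rank do not apply. Beyond quadratic losses, the updates are not the orbit of a matrix. With heterogeneous clients, they need not be gradients of any function [7]. With negative curvature, they need not shrink.

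Our contributions are the following.

- We prove a **turning inequality** that bounds the change of the update over a window of rounds by the loss of norm over that window, plus a negative-curvature term (Theorem 1).
- We derive a **dimension-free spectral bound** for nonconvex, heterogeneous clients. A subspace spanned by updates from predetermined rounds achieves it (Theorem 2).
- We prove a **matching lower bound** in all the parameters $r,T,\tau,\beta,\rho$ (Theorem 3), and show that heterogeneity is responsible for the factor $\beta\tau$ (Theorem 4).

## 2 Related Work

**Low-Rank Training Dynamics.** Gur-Ari et al. [3] observed that gradients concentrate in a small subspace. Liao and Kyrillidis [5] explain the stability of such subspaces through class structure, and Edin et al. [4] study correlations in federated updates. Closest to our question, Azam et al. [2] give empirical support for two hypotheses: gradients accumulated across epochs have low rank, and a subset of them approximates the principal directions. Their algorithm stores a new "look-back" vector whenever an error threshold is crossed, but their convergence theorem does not bound how often this happens. We prove sharp worst-case forms of both hypotheses for round-to-round model changes.

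**Linear Dynamics.** For full-batch FedAvg on quadratic losses, the update matrix is a Krylov matrix of a symmetric operator. Its singular values decay like $\exp(-cr/\log T)$ [6]. Theorem 3 shows that exponential decay fails for general convex losses. We know of no published spectral bound for the class studied here.

**Local Training as an Operator.** Charles and Rush [7] show that the FedAvg update field can be non-conservative. For convex losses the round map is averaged [8], which bounds $\|g_{t+1}-g_t\|^2$ by a multiple of $\|g_t\|^2-\|g_{t+1}\|^2$, where $g_t$ is the update in round $t$. Chaining this estimate over $h$ rounds loses a factor $h$. Theorem 1 removes that factor and allows nonconvex losses.

**Worst-Case Constructions.** We use cyclic monotonicity [11] and smooth interpolation [12]. Goujaud et al. [13] used interpolated circular trajectories against the heavy-ball method. Our counter-rotating coordinate was suggested by the weakly damped rotations that products of projections can produce [14, 15].

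## 3 Methodology

### 3.1 Problem Definition

There are $K$ clients, with positive weights $\lambda_k$ summing to one. The model $w^k$ of client $k$ consists of a shared block and a private block of any dimension. In each round, client $k$ takes $E$ steps

$$
w^k\leftarrow w^k-\eta\nabla L_{k,i}(w^k),\qquad i=1,\dots,E,
$$

and the server then replaces the shared blocks by their weighted average. The losses $L_{k,i}$ are the same in every round, which covers full batches and minibatches in a fixed order. Empty private blocks give FedAvg [9]. Nonempty ones cover the joint training of shared and private models, as in FedMRL [10].

Let $x_t=(w^1_t,\dots,w^K_t)$ be the state at the start of round $t$, with norm $\|x\|^2=\sum_k\lambda_k\|w^k\|^2$. The updates are $g_t=x_t-x_{t+1}$, and $G=[g_0,\dots,g_{T-1}]$ has singular values $s_1\ge s_2\ge\cdots$. For $G\ne0$ we study

$$
\varepsilon_r(G)=\frac{\sum_{j>r}s_j^2}{\sum_js_j^2}
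=\min_{\dim S\le r}\frac{\sum_{t<T}\operatorname{dist}(g_t,S)^2}{\sum_{t<T}\|g_t\|^2}.
$$

A rank-$r$ approximation of $G$ restricts to one for each client. Hence $\varepsilon_r(G)$ also bounds the energy-weighted average of the clients' own spectral tails.

With $\beta$ and $\rho$ the curvature bounds of Assumption 1 below, we write

$$
\tau=\eta E,\qquad \kappa=2+\beta\tau,\qquad P=\rho\tau .
$$

### 3.2 Scheduled Look-Back Subspace

**Representation.** Following [2], we approximate each update by the most recently stored one.

**Adaptation.** The storage times do not depend on the observed updates. The interval between them grows in proportion to the round index until negative curvature caps it.

> **Algorithm 1** Scheduled look-back subspace
>
> **Input:** horizon $T$, rank $r\le T$, and $P\ge0$ (with $1/0=\infty$).
>
> 1. Set $W=\log_2(4T/r)+2PT$, $\ n=\max\{1,\lfloor r/(2W)\rfloor\}$ and $a=0$.
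> 2. While $a<T$: store $g_a$, let $h$ be the largest of $1,2,4,\dots$ not exceeding $\max\{1,\min(a,1/P)/n\}$, and set $a\leftarrow a+h$.
>
> **Output:** the span of the stored updates.

### 3.3 Discussion

Algorithm 1 needs no extra gradients and no eigendecomposition, and only one stored vector is active at a time. A tracker that uses $m$ subspaces of dimension $q$ during a run leaves at least a fraction $\varepsilon_{mq}(G)$ of the energy unexplained. Lower bounds on $\varepsilon_r$ therefore apply to every tracker, including Oja's rule as used in [1].

## 4 Theoretical Analysis

**Assumption 1.** *Each $L_{k,i}$ is differentiable with curvature in $[-\rho,\beta]$, where $0\le\rho\le\beta$ and $\beta>0$. That is, $L_{k,i}+\frac\rho2\|\cdot\|^2$ and $\frac\beta2\|\cdot\|^2-L_{k,i}$ are convex.*

**Assumption 2.** *The step size satisfies $0<\eta\le1/\beta$.*

Every $\beta$-smooth loss satisfies Assumption 1 with $\rho=\beta$, and a convex one satisfies it with $\rho=0$. We assume neither similarity between clients nor the existence of a minimizer or fixed point.

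**Theorem 1 (Turning inequality).** *Under Assumptions 1–2, $\|g_{t+1}\|\le e^P\|g_t\|$ for all $t$. For all integers $a,h\ge0$ with $Ph\le1/3$,*

$$
\frac1{h+1}\sum_{t=a}^{a+h}\|g_t-g_a\|^2\le\kappa\Big(\|g_a\|^2-\|g_{a+h}\|^2+9Ph\,\|g_a\|^2\Big).\tag{1}
$$

**Theorem 2 (Spectral law).** *Under Assumptions 1–2, for $1\le r\le T$,*

$$
\varepsilon_r(G)\le\frac{224\,\kappa\,\big(\log_2(4T/r)+2\rho\tau T\big)}{r}.\tag{2}
$$

*Whenever the right side is below one, Algorithm 1 stores at most $r$ updates and achieves this bound. If $\rho=0$ and $g_{T-1}\neq0$, then also*

$$
\varepsilon_r(G)\le\frac{2\kappa}{r}\log\frac{\|g_0\|}{\|g_{T-1}\|}.\tag{3}
$$

Theorem 1 links the two kinds of evolution observed in [1]. For convex clients, the update cannot turn during a window in which its norm is constant, however long the window is. Inequality (3) then bounds the spectrum using only the two ends of the norm curve. By (2), a logarithmic number of directions suffices however far the norm falls, and negative curvature adds further directions at a constant rate per round.

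## 5 Worst-Case Instances

We test the bound with exact constructions in place of numerical experiments.

### 5.1 A Matching Lower Bound

**Theorem 3.** *Let $0\le\rho\le\beta$, $\eta\beta\le1\le\beta\tau$ and $T\ge1500r$. There is a full-batch FedAvg instance with two clients in dimension $3000r+1$, satisfying Assumption 1, for which*

$$
\varepsilon_r(G)\ge c\,\min\left\{1,\ \frac{\beta\tau\big(\log(T/r)+\rho\tau T\big)}r\right\},
$$

*where $c>0$ is an absolute constant.*

Theorems 2 and 3 give the law in the abstract. They also show that, in the worst case, no tracker beats the fixed schedule of Algorithm 1 by more than a constant factor with the same total number of directions.

The construction has three ingredients. A slow coordinate holds most of the energy and sustains fast oscillations in the others. Each oscillation has a small partner that rotates backwards within a round and cancels its angular momentum. Finally, client drift serves as a clock that tells the loss which local step is being taken.

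### 5.2 Ablation Study

**Influence of Heterogeneity.** With identical clients, the factor $\beta\tau$ is absent.

**Theorem 4.** *Under Assumptions 1–2, if all losses $L_{k,i}$ coincide and all clients start from the same model, then (2) holds with $27$ in place of $\kappa$.*

For long runs, identical clients thus need only a small fraction of $T$ directions whenever $\tau\ll1/\rho$. For heterogeneous clients, Theorems 2 and 3 place the threshold at $\tau\asymp1/\sqrt{\beta\rho}$. Beyond it, a constant fraction of the energy can lie outside every subspace of dimension $T/1500$.

**Influence of Noise.** For convex losses, fresh noise adds a floor to the spectrum.

**Proposition 5.** *Let Assumptions 1–2 hold with $\rho=0$. Add noise of conditional mean zero to each local step, and let $\mathcal V$ be the sum of its expected squared norms over the run. The noisy update matrix $\tilde G$ and the noiseless one $G$, from the same start, satisfy $\mathbb E\|\tilde G-G\|_F^2\le2\kappa\mathcal V$.*

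## 6 Conclusion

One inequality connects the low rank of federated updates, the evolution of their norm and the motion of their subspace. It yields the worst-case spectral tail up to absolute constants. Elapsed time contributes a logarithm, negative curvature contributes linearly, and heterogeneity multiplies both by $\beta\tau$.

---

# Appendix

Appendix A discusses limitations, and Appendices B–F contain the proofs. We use two standard facts [16], for $C>0$.

- **(F1)** If $F$ is differentiable and both $F$ and $\frac C2\|\cdot\|^2-F$ are convex, then $\|\nabla F(y)-\nabla F(y')\|^2\le C\langle\nabla F(y)-\nabla F(y'),y-y'\rangle$.
- **(F2)** If $\Phi$ is finite and convex, then $F(y)=\min_q\{\Phi(q)+\frac C2\|y-q\|^2\}$ satisfies the hypotheses of (F1). Moreover, $\nabla F(q+p/C)=p$ whenever $p\in\partial\Phi(q)$.

## A Limitations

The law is a worst-case statement, and its upper and lower constants are far apart. It does not predict the spectrum of a particular network. The lower bound uses client drift that is large relative to the global update. We study model changes over complete rounds with full participation and a constant step size. Momentum, objectives with stop-gradients, and fresh noise on nonconvex losses are not covered.

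## B Proof of Theorem 1

**Step 1: a round is a product of gradient steps.** In the weighted inner product, local step $i\le E$ is a unit gradient step on $f_i(x)=\eta\sum_k\lambda_kL_{k,i}(w^k)$. This function has curvature in $[-\nu_i,b_i]=[-\eta\rho,\eta\beta]$.

Aggregation is the orthogonal projection onto the subspace where the shared blocks agree. It is a unit gradient step on half the squared distance to that subspace. Call this function $f_{E+1}$, with $[-\nu_{E+1},b_{E+1}]=[0,1]$. Then

$$
0\le\nu_i\le b_i\le1,\qquad \sum_ib_i=\kappa-1,\qquad\sum_i\nu_i=P.
$$

**Step 2: one step.** Let $f$ have curvature in $[-\nu,b]$ with $\nu\le b\le1$. Put $d=y-y'$ and $\delta=\nabla f(y)-\nabla f(y')$. Applying (F1) to $f+\frac\nu2\|\cdot\|^2$ gives

$$
\langle\delta+\nu d,\ \delta-bd\rangle\le0 .
$$

So $\delta$ lies in the ball with center $\frac{b-\nu}2d$ and radius $\frac{b+\nu}2\|d\|$, which yields

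$$
\|d-\delta\|\le(1+\nu)\|d\|.\tag{4}
$$

Expanding the same inequality and using $\langle\delta,d\rangle\ge-\nu\|d\|^2$ gives $\|\delta\|^2\le b\langle\delta,d\rangle+2b\nu\|d\|^2$. Substitute $2\langle\delta,d\rangle=\|d\|^2-\|d-\delta\|^2+\|\delta\|^2$ and use $b\le1$ to obtain

$$
\|\delta\|^2/b\le\|d\|^2-\|d-\delta\|^2+4\nu\|d\|^2.\tag{5}
$$

**Step 3: consecutive rounds.** We may assume $a=0$. Let $y_{t,1}=x_t$, $u_{t,i}=\nabla f_i(y_{t,i})$ and $y_{t,i+1}=y_{t,i}-u_{t,i}$, so that $g_t=\sum_iu_{t,i}$. For $t\ge1$ put

$$
d_{t,i}=y_{t-1,i}-y_{t,i},\qquad\delta_{t,i}=u_{t-1,i}-u_{t,i},\qquad \ell_t=\sum_i\|\delta_{t,i}\|.
$$

Then $d_{t,1}=g_{t-1}$, $d_{t,i+1}=d_{t,i}-\delta_{t,i}$ and $d_{t,E+2}=g_t$. By (4), $\|g_t\|\le e^P\|g_{t-1}\|$. Also by (4), for $t\le h$,

$$
\|d_{t,i}\|^2\le e^{2Ph}\|g_0\|^2\le M:=2\|g_0\|^2 .
$$

Cauchy–Schwarz and (5) give

$$
0\le\frac{\ell_t^2}{\kappa-1}\le\sum_i\frac{\|\delta_{t,i}\|^2}{b_i}\le\|g_{t-1}\|^2-\|g_t\|^2+4PM.
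$$

The right sides are nonnegative, and their sum over $t=1,\dots,h$ is $D:=\|g_0\|^2-\|g_h\|^2+4PhM$. Therefore

$$
\sum_{t=1}^h\ell_t^2\le(\kappa-1)D,\qquad\|g_0\|^2-\|g_t\|^2\le D\quad(t\le h).\tag{6}
$$

**Step 4: closing the cycle.** The lower curvature bound gives

$$
f_i(y_{t-1,i})-f_i(y_{t,i})\ge\langle u_{t,i},d_{t,i}\rangle-\tfrac{\nu_i}2M\qquad(1\le t\le h),
$$

$$
f_i(y_{h,i})-f_i(y_{0,i})\ge-\Big\langle u_{0,i},\sum_{t=1}^hd_{t,i}\Big\rangle-\tfrac{\nu_i}2h^2M .
$$

The left sides add to zero, so $\sum_{t=1}^h\langle u_{t,i}-u_{0,i},d_{t,i}\rangle\le\frac{\nu_i}2h(h+1)M$.

We have $\|d_{t,i}-g_t\|\le\ell_t$ and $\sum_i\|u_{t,i}-u_{0,i}\|\le\sum_{s=1}^t\ell_s$. Summing over $i$ and replacing $d_{t,i}$ by $g_t$ therefore gives

$$
\sum_{t=1}^h\langle g_t-g_0,g_t\rangle\le\frac P2h(h+1)M+\sum_{1\le s\le t\le h}\ell_s\ell_t .
$$

The last sum equals $\frac12\big[(\sum_t\ell_t)^2+\sum_t\ell_t^2\big]$, which is at most $\frac{h+1}2(\kappa-1)D$ by (6).

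Finally, $\|g_t-g_0\|^2=\|g_0\|^2-\|g_t\|^2+2\langle g_t-g_0,g_t\rangle$. Summing over $t$ and using (6) again,

$$
\frac1{h+1}\sum_{t=0}^h\|g_t-g_0\|^2\le\kappa D+PhM .
$$

Since $M=2\|g_0\|^2$ and $\kappa\ge2$, this implies (1). ∎

## C Proof of Theorem 2

Note that $W\ge2$. If $r/(2W)<3$, the right side of (2) exceeds one. We therefore assume $n=\lfloor r/(2W)\rfloor\ge3$, which gives $n\ge3r/(8W)$. Write $m_t=\|g_t\|^2$, continuing the run beyond $T$ where needed. Theorem 1 gives $m_{t+1}\le e^{2P}m_t$.

**Number of stored updates.** Algorithm 1 divides time into blocks $[a,a+h)$. Call the blocks of length $2^j$ *stage $j$*. If $P>0$, the last stage continues indefinitely, with block length greater than $1/(2nP)$. Apart from that last stage, stage $0$ has $2n$ blocks and every other stage has $n$.

A stage $j\ge1$ starts at $t_j=2^jn$, and $t_j\le1/P$. At most $\log_2(T/n)$ such stages start before $T$. The last stage has at most $1+2nPT$ blocks starting before $T$. The number of stored updates is thus at most

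$$
n\big(\log_2(4T/n)+2PT\big).
$$

This expression increases in $n$ on $(0,T]$. At $n=r/(2W)$ it equals $\frac r{2W}(W+\log_2(2W))\le r$.

**Approximation error.** Blocks of length one have no error. A block with $h\ge2$ has $Ph\le1/n\le1/3$. By (1), its squared error is at most

$$
2\kappa h\,\big(m_a-m_{a+h}+9Ph\,m_a\big).\tag{7}
$$

We sum over the blocks that start before $T$.

Within stage $j$, the terms $h(m_a-m_{a+h})$ telescope to at most $2^jm_{t_j}$. For $s\in[t_j/2,t_j)$ we have $m_{t_j}\le e^{Pt_j}m_s\le3m_s$. Hence

$$
2^jm_{t_j}\le\frac6n\sum_{t_j/2\le s<t_j}m_s ,
$$

and these ranges are disjoint for different $j$.

For $s\in[a-h/2,a)$ we have $m_a\le2m_s$. Hence

$$
9Ph^2m_a\le\frac{36}n\sum_{a-h/2\le s<a}m_s .
$$

Each of these ranges lies in the preceding block, so they are disjoint as well.

The total squared error is therefore at most

$$
\frac{84\kappa}{n}\sum_{1\le s<T}m_s\le\frac{224\kappa W}r\sum_{1\le s<T}m_s,\tag{8}
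$$

which proves (2).

**Proof of (3).** For $\rho=0$, the sequence $m_t$ is nonincreasing. Let $\Lambda=\log(m_0/m_{T-1})$. Divide the rounds into at most $r$ consecutive blocks, within each of which $\log m_t$ falls by at most $\Lambda/r$.

In a block starting at $a$, put $z_t=\|g_t-g_a\|^2/m_a$. The squared sine of the angle between $g_t$ and $g_a$ is at most $z_t$, so $\operatorname{dist}(g_t,\mathbb Rg_a)^2\le m_tz_t$. By (1), the average of $z_t$ over every initial segment of the block is at most $\kappa(1-e^{-\Lambda/r})\le\kappa\Lambda/r$. Since $m_t$ is nonincreasing, Abel summation gives $\sum m_tz_t\le(\kappa\Lambda/r)\sum m_t$ on the block. Summing over the blocks proves (3). ∎

## D Proof of Theorem 3

Put $b=\eta\beta$ and $\nu=\eta\rho$, so that $\nu\le b\le1\le bE$. A *path* is a sequence $y(s)$ in a Euclidean space, indexed by $s\in\{0,\frac1E,\frac2E,\dots\}$. Write $u(s)=y(s)-y(s+\frac1E)$ for its steps. Write $\Delta$ for the difference over one round, so $\Delta y(s)=y(s+1)-y(s)$. Call the path *admissible* if

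$$
\big\langle\Delta u(s)+\nu\Delta y(s),\ b\,\Delta y(s')-\Delta u(s')\big\rangle\ge0\qquad\text{whenever }s-s'\in\mathbb Z.\tag{9}
$$

Scalar multiples and orthogonal direct sums of admissible paths are admissible.

**Lemma 6 (Realization).** *For every admissible path in $\mathbb R^d$ and every $T$, there are two losses on $\mathbb R^{d+1}$ satisfying Assumption 1 for which equally weighted FedAvg has global iterates $(y(t),0)$, $t=0,\dots,T$.*

*Proof.* For $0\le t<T$ and $0\le j<E$, let $p_{t,j}$ and $q_{t,j}$ be the values at $s=t+j/E$ of

$$
p=u+\nu y,\qquad q=\frac{by-u}{b+\nu}.
$$

Note that $y=q+p/(b+\nu)$.

Fix $j$ and suppress it. Define $\varphi_0=0$ and $\varphi_{t+1}=\varphi_t+\langle p_t,\Delta q_t\rangle$. Then

$$
\varphi_t-\varphi_{t'}-\langle p_{t'},q_t-q_{t'}\rangle=
\begin{cases}\sum_{t'\le l<m<t}\langle\Delta p_l,\Delta q_m\rangle,&t\ge t',\\[2pt]
\sum_{t\le m\le l<t'}\langle\Delta p_l,\Delta q_m\rangle,&t<t',\end{cases}
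$$

which is nonnegative by (9). So the subgradient inequalities hold between any two triples $(q_{t,j},p_{t,j},\varphi_{t,j})$ with the same $j$.

To handle different values of $j$, append the clock coordinate $z_j=R\,(1-(1-b/2)^j)$. Its step is $z_j-z_{j+1}=\frac b2(z_j-R)$. The corresponding coordinates of $p$ and $q$ are

$$
\hat p_j=\tfrac b2(z_j-R)+\nu z_j,\qquad\hat q_j=\frac{b\,(z_j+R)}{2(b+\nu)}.
$$

Thus $\hat p_j=\chi'(\hat q_j)$ for a quadratic $\chi$ with $\chi''=(b+2\nu)(b+\nu)/b>0$.

Give the point $(q_{t,j},\hat q_j)$ the slope $(p_{t,j},\hat p_j)$ and the value $\varphi_{t,j}+\chi(\hat q_j)$. The slack in each subgradient inequality increases by $\frac12\chi''(\hat q_j-\hat q_{j'})^2$. For $j\ne j'$ this is a positive multiple of $R^2$. There are finitely many inequalities, so they all hold when $R$ is large.

Let $\Phi$ be the maximum of the associated affine functions. It has the prescribed subgradients at the prescribed points. Let $F$ be its envelope from (F2) with $C=b+\nu$, and put $f=F-\frac\nu2\|\cdot\|^2$. Then $f$ has curvature in $[-\nu,b]$, and

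$$
\nabla f\big(y(t+j/E),z_j\big)=\big(u(t+j/E),\ z_j-z_{j+1}\big).
$$

Set $L_1(y,z)=f(y,z)/\eta$ and $L_2(y,z)=L_1(y,-z)$. Starting from $(y(t),0)$, the two clients finish at $(y(t+1),\pm z_E)$. Their average is $(y(t+1),0)$. ∎

**Lemma 7 (One oscillation).** *Let $0<\gamma\le\frac12$ and $0<\theta\le1$. There is an admissible path in $\mathbb C^3\cong\mathbb R^6$ such that $y(t)-y(t+1)$ has second coordinate $e^{(-\gamma+i\theta)t}$ and squared norm at most*

$$
\Big(3+\frac{84\,\theta}{\beta\tau(\gamma+P)}\Big)e^{-2\gamma t}.
$$

*Proof.* Take frequencies $(\omega_1,\omega_2,\omega_3)=(0,\theta,\theta-2\pi)$ and real amplitudes $(\alpha_1,\alpha_2,\alpha_3)=(V,1,A)$, where $V$ and $A$ are chosen below. Define

$$
y_k(s)=\frac{\alpha_k\,e^{(-\gamma+i\omega_k)s}}{1-e^{-\gamma+i\omega_k}},\qquad\text{so that}\qquad\Delta y_k(s)=-\alpha_ke^{(-\gamma+i\omega_k)s}.
$$

Let $\sigma=e^{-\gamma/E}$ and $\mu(\phi)=1-\sigma e^{i\phi}$. Then $u_k=\mu(\omega_k/E)\,y_k$. Put $\Pi(\phi)=(\mu(\phi)+\nu)(b-\overline{\mu(\phi)})$. Direct expansion gives

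$$
\Pi(\phi)=\Pi(0)-(2-b+\nu)\,\sigma(1-\cos\phi)-i\,(b+\nu)\,\sigma\sin\phi.\tag{10}
$$

The middle term has absolute value at most $\phi^2$. Since $\frac\gamma{2E}\le1-\sigma\le\frac\gamma E\le\frac b2$, we also have

$$
\Pi(0)=(1-\sigma+\nu)\big(b-(1-\sigma)\big)\ge\frac{\beta\tau(\gamma+P)}{4E^2}.\tag{11}
$$

For integer $s-s'$, the frequencies $\omega_2$ and $\omega_3$ produce the same phase. The left side of (9) therefore equals

$$
e^{-\gamma(s+s')}\Big(V^2\Pi(0)+\operatorname{Re}\big[e^{i\theta(s-s')}Z\big]\Big),\qquad Z=\Pi\Big(\frac\theta E\Big)+A^2\,\Pi\Big(\frac{\theta-2\pi}E\Big).
$$

It suffices to arrange $|Z|\le V^2\Pi(0)$.

If $E\ge3$, choose $A^2=\sin(\theta/E)/\sin((2\pi-\theta)/E)$. By (10), $Z$ is then real. Since $\sin x\ge0.4x$ on $[0,2\pi/3]$, we have $A^2\le\theta/2$. Consequently

$$
|Z|\le(1+A^2)\Pi(0)+\frac{\theta^2+4\pi^2A^2}{E^2}\le\frac32\Pi(0)+\frac{21\theta}{E^2}.
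$$

If $E\le2$, choose $A=0$. Then $|Z|\le\Pi(0)+\theta^2/E^2+2\theta/E$, so the same final bound holds.

By (11), the choice $V^2=\frac32+\frac{84\theta}{\beta\tau(\gamma+P)}$ gives $|Z|\le V^2\Pi(0)$. The squared norm of $y(t)-y(t+1)$ is $(V^2+1+A^2)e^{-2\gamma t}$, which satisfies the claim. ∎

**Many oscillations.** Let $N=500r$. Suppose that $\gamma_l\in[\frac1T,\frac12]$ and $\theta_l\in(0,1]$, for $l=1,\dots,N$, satisfy

$$
|\theta_l-\theta_m|\ge|l-m|\sqrt{\gamma_l\gamma_m},\qquad\frac{\theta_l}{\gamma_l+P}\le Q.\tag{12}
$$

Scale the path of Lemma 7 for $(\gamma_l,\theta_l)$ by $\sqrt{\gamma_l}$, take the direct sum over $l$, and apply Lemma 6. This gives an instance in dimension $6N+1$. The second coordinates of the summands form a complex $N\times T$ matrix $\Psi$ with rows

$$
\psi_l(t)=\sqrt{\gamma_l}\,e^{(-\gamma_l+i\theta_l)t},\qquad0\le t<T.
$$

We have $\|\psi_l\|^2=\gamma_l\frac{1-e^{-2\gamma_lT}}{1-e^{-2\gamma_l}}\in[0.4,1]$. By Lemma 7,

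$$
\|G\|_F^2\le N\Big(3+\frac{84Q}{\beta\tau}\Big).
$$

For real $\varrho$ and $|x|\le1$ we have $|1-\varrho e^{ix}|\ge|\sin x|\ge0.84|x|$. Summing a geometric series and using (12), we get for $l\neq m$

$$
|\langle\psi_l,\psi_m\rangle_{\mathbb C}|\le\frac{2\sqrt{\gamma_l\gamma_m}}{0.84\,|\theta_l-\theta_m|}\le\frac{2.4}{|l-m|}.
$$

So the Gram matrix $\Gamma=\Psi\Psi^*$ has $\operatorname{tr}\Gamma\ge0.4N$ and $\|\Gamma\|_F^2\le N(1+2.4^2\pi^2/3)\le20N$. Its top $r$ eigenvalues sum to at most $\sqrt{20rN}=0.2N$. Every complex matrix of rank at most $r$ is therefore at squared Frobenius distance at least $0.2N$ from $\Psi$.

Extracting the same complex coordinates from a real rank-$r$ approximation of $G$ gives such a matrix and does not increase the error. Hence

$$
\varepsilon_r(G)\ge\frac{0.2}{3+84Q/(\beta\tau)}.\tag{13}
$$

**Choice of frequencies.** Recall that $T\ge3N$. Two families satisfy (12).

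*Arithmetic family.* Take $\gamma_l=1/T$ and $\theta_l=l/T$. Then (12) holds with $Q=N/(1+PT)$.

*Geometric family.* Let $\xi=\log(T/N)/N$, $\theta_l=e^{-\xi l}$ and $\gamma_l=\xi\theta_l$. Then $\gamma_l\le\xi e^{-\xi}\le\frac12$ and $\gamma_l\ge\gamma_N=\log(T/N)/T\ge1/T$. Moreover,

$$
|\theta_l-\theta_m|=2\sqrt{\theta_l\theta_m}\,\sinh(\xi|l-m|/2)\ge|l-m|\sqrt{\gamma_l\gamma_m}.
$$

So (12) holds with $Q=1/\xi\le7N/\log(T/r)$.

The better of the two families has $Q\le8N/(\log(T/r)+PT)$. Substituting into (13) proves Theorem 3 with $c=5\cdot10^{-7}$. ∎

## E Proof of Theorem 4

Aggregation has no effect here. The run is gradient descent $y_{i+1}=y_i-u_i$, where $u_i=\nabla f(y_i)$ and $f=\eta L$ has curvature in $[-\nu,1]$, with $\nu=P/E$. The updates are $g_t=\sum_{i=tE}^{tE+E-1}u_i$.

Use the blocks of Appendix C, again with $n\ge3$. Store $g_a$ for a block of length one and $Eu_{aE}$ for a longer block. If $P>1/3$, all blocks have length one and there is no error, so assume $P\le1/3$.

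Redefine $m_t=E^2\|u_{tE}\|^2$. By (4), $m_{t+1}\le e^{2P}m_t$. Cauchy–Schwarz gives

$$
\sum_{t=a}^{a+h-1}\|g_t-Eu_{aE}\|^2\le E\sum_{i=aE}^{(a+h)E}\|u_i-u_{aE}\|^2 .
$$

Apply Theorem 1 with each single step regarded as a round, so that its constant is $2+\eta\beta\le3$. The right side is then bounded by (7) with $\kappa=3$. The derivation of (8) used only (7) and $m_{t+1}\le e^{2P}m_t$, so (8) holds with $\kappa=3$. It remains to prove $m_{t+1}\le9\|g_t\|^2$, and we may take $t=0$.

Let $R_i=\|y_i-y_E\|$. The lower curvature bound and the descent inequality $f(y_j)-f(y_{j+1})\ge\frac12\|u_j\|^2$ give

$$
2\langle u_i,y_i-y_E\rangle\ge2\big(f(y_i)-f(y_E)\big)-\nu R_i^2\ge\sum_{j=i}^{E-1}\|u_j\|^2-\nu R_i^2 .
$$

Hence $R_{i+1}^2\le(1+\nu)R_i^2-\sum_{j=i+1}^{E-1}\|u_j\|^2$. Iterate over $i=0,\dots,E-2$, and use $R_0=\|g_0\|$ and $R_{E-1}=\|u_{E-1}\|$:

$$
\|u_{E-1}\|^2+\sum_{j=1}^{E-1}j\,\|u_j\|^2\le e^P\|g_0\|^2 .
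$$

By (4), $\|u_j\|^2\ge e^{-2P}\|u_E\|^2$ for $j\le E$. Also $1+E(E-1)/2\ge E^2/3$. Therefore $m_1\le3e^{3P}\|g_0\|^2\le9\|g_0\|^2$. ∎

## F Proof of Proposition 5

Compare the noisy and noiseless runs over the steps of Appendix B. Let $d$ be the gap between their iterates before step $i$ of round $t$. Let $\delta_{t,i}$ be the gap between their exact gradients, and $\zeta_{t,i}$ the added noise. By (5) with $\nu=0$,

$$
\mathbb E\|d-\delta_{t,i}+\zeta_{t,i}\|^2\le\mathbb E\|d\|^2-\mathbb E\|\delta_{t,i}\|^2/b_i+\mathbb E\|\zeta_{t,i}\|^2 .
$$

The initial gap is zero, so telescoping gives $\sum_{t,i}\mathbb E\|\delta_{t,i}\|^2/b_i\le\mathcal V$.

Now $\tilde g_t-g_t=\sum_i\delta_{t,i}-\sum_i\zeta_{t,i}$. Apply Cauchy–Schwarz to the first sum and orthogonality of martingale differences to the second. This gives

$$
\mathbb E\|\tilde G-G\|_F^2\le2(\kappa-1)\mathcal V+2\mathcal V=2\kappa\mathcal V .
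$$

∎
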